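# How Much Congestion Information Should a Hiring Platform Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that screen applicants with a common algorithm crowd onto the same candidates. Baek, Bastani and Chen (2025) show that strategic firms avoid much of this waste, and conclude that platforms should reveal how many firms are interviewing each applicant. We ask whether the platform should reveal *all* of this information, taking their equal-utility Nash equilibrium as the full-disclosure benchmark. We show that it can do better by suggesting shortlists and reporting congestion only by score band. With correlated interview outcomes and at least three firms, this strictly increases hiring whenever the benchmark interviews some applicants twice. Our main result determines the largest possible gain: no disclosure policy yields more than $3/2$ times the benchmark number of hires, and banded reporting approaches this factor for every number of firms $N\ge3$. The result covers both correlated and independent interviews. We also find the exact worst-case cost of revealing nothing to firms that play symmetrically, which is a factor $\kappa\approx1.634$. Finally, every disclosure policy retains at least $10/17$ of the benchmark.

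## 1 Introduction

A hiring platform knows two things that its client firms would like to know. The first is each applicant's score. The second is each applicant's *congestion*, the number of firms that are interviewing them. When all firms see the same scores, a situation known as *algorithmic monoculture*, a high score also signals heavy competition, and the score alone is a poor guide to whom to interview.

Baek, Bastani and Chen (2025) model this situation as a game among $N$ firms with limited interview capacity. They find that Nash equilibria produce many more hires than naive selection, and that firms would struggle to estimate congestion from their own records. They therefore recommend that the platform disclose it. Their analysis compares exact disclosure with naive behavior, which leaves open what the platform should disclose.

Exact counts have a cost. A firm that knows a top applicant has only one other interviewer will join in, since it wins that applicant half of the time. This interview creates no hire; it only moves a hire between firms. A firm that suspects there might be two other interviewers may turn to an applicant who would otherwise be overlooked. We ask how much this doubt can be worth.

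We compare three information regimes, in all of which firms are strategic:

1. *Full disclosure*: firms see the congestion of every applicant.
2. *Designed disclosure*: the platform sends any messages it likes, public or private.
3. *No disclosure*: firms see only scores and act independently.

### 1.1 Summary of Results

Let $\mathrm{SW}_{\rm eq}$ be the mass of applicants hired in the equal-utility Nash equilibrium, our full-disclosure benchmark.

**Full disclosure can be improved.** We introduce *banded reporting*, in which the platform privately suggests a shortlist to each firm and publishes only the average congestion in each score band. Suppose that interviews are correlated and $N\ge3$. Then either the benchmark is already socially optimal, or banded reporting strictly improves on it. In the second case it also improves on every pure Nash equilibrium once the same total capacity is spread over enough firms.

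**The largest possible gain is exactly 50%.** Every disclosure policy yields at most $\frac32\mathrm{SW}_{\rm eq}$ hires. This includes policies that treat firms asymmetrically or create uncertainty about the whole market at once. Banded reporting shows that the constant is tight for each $N\ge3$, under correlated and independent interviews alike.

**The cost of revealing nothing.** Without disclosure, the game has a symmetric mixed equilibrium. The worst-case ratio of $\mathrm{SW}_{\rm eq}$ to its welfare is an explicit constant $\kappa\approx1.634$, which exceeds the familiar collision factor $e/(e-1)$. In addition, every disclosure policy, and every limit of no-regret learning, yields at least $\frac{10}{17}\mathrm{SW}_{\rm eq}$.

### 1.2 Implications

**Granularity is a design choice.** If exact counts are public, firms follow suggested shortlists only when these form a pure Nash equilibrium. Any gain beyond those equilibria requires withholding information. It does not require false statements, since the band averages that we publish are exact.

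**Information and strategy have different values.** Baek et al. show that the gap between naive and equilibrium hiring can be as large as $N$. Our results attribute at most a factor $\kappa$ of this gap to congestion information. The rest is available to firms that know the market parameters and randomize.

### 1.3 Related Work

**Algorithmic monoculture.** Kleinberg and Raghavan (2021) and Peng and Garg (2023) compare shared and independent evaluations of applicants. Kleinberg, Sinanaj and Tardos (2026) prove a tight price of anarchy of 2 when firms choose which ranking to consult. We take the shared score as given and vary what firms know about each other. Our model and benchmark come from Baek et al. (2025).

**Welfare in sharing games.** The hiring game is a valid utility game (Vetta, 2002), so every coarse correlated equilibrium obtains half of the optimal welfare (Roughgarden, 2009). This places every disclosure policy between $\frac12\mathrm{SW}_{\rm eq}$ and $2\,\mathrm{SW}_{\rm eq}$. To our knowledge these were the best bounds independent of $N$. We replace them by $10/17$ and $3/2$.

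With correlated interviews, the game is a multi-choice version of the equal-sharing games of Kleinberg and Oren (2011) and Collet and Korman (2018). Our no-disclosure equilibrium is the analogue of the ideal free distribution studied in the latter paper. For the single-choice game, Nakajima (2026) gives the price of anarchy $2-1/N$ and an example in which symmetric mixing loses $e/(e-1)$ against a pure equilibrium. We determine the worst case of that loss in the hiring game.

**Correlation and information design.** The outcomes of disclosure policies are correlated equilibria (Aumann, 1974; Bergemann and Morris, 2016). Ashlagi, Monderer and Tennenholtz (2008) compare the best correlated equilibrium with the best mixed equilibrium, and show that the ratio is unbounded in congestion games with three players. Their three-player linear example already randomizes between adjacent congestion levels, which is the idea behind banded reporting. Our ratio differs from theirs, since full disclosure leaves only *pure* equilibria. Bradonjić et al. (2014) study the losses caused by a poor mediator. Koessler, Scarsini and Tomala (2021) show that correlation has no value in nonatomic games with complete information and a convex potential. The gain in our setting survives as $N\to\infty$ because each applicant is still contested by only a few firms.

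**Disclosing competition.** Gee (2019) and Bhole, Fradkin and Horton (2021) run field experiments that show applicant counts to job seekers. Das, Kamenica and Mirka (2017) and Escobar and Montes (2025) show that full transparency can be suboptimal in routing and school choice, where the hidden information concerns road conditions or seats. In our model there is no hidden exogenous state, and the platform withholds only the firms' own actions.

## 2 Model

There are $N\ge2$ firms and a unit mass of applicants. Scores $s\in[0,1]$ follow a distribution $\mathcal D$ with a positive density $\varphi$. We write $\int h$ for $\int_0^1h(s)\varphi(s)\,ds$, and $|A|$ for the mass of a set of scores $A$.

**Firm strategies.** Firm $i$ selects a finite union of intervals of scores to interview, with indicator $f_i$, subject to $\int f_i\le c$. Here $c\in(0,1)$, and $T=Nc$ is the total capacity. The congestion at score $s$ is $M(s)=\sum_if_i(s)$.

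**Utility and social welfare.** An applicant with score $s$ and $n$ interviews is hired with probability $W_n(s)$. Each of the $n$ firms makes the hire with probability $U_n(s)=W_n(s)/n$. Firm $i$ has utility $\int f_iU_M$, and social welfare is the expected mass of hires, $\mathrm{SW}=\mathbb E\int W_M$. Baek et al. study two decision schemes: *correlated*, with $W_n(s)=s$ for $n\ge1$, and *independent*, with $W_n(s)=1-(1-s)^n$. We allow any scheme satisfying the following assumption, which holds for these two and for their mixtures.

**Assumption 2.1.** We have $W_0=0$, $W_1(s)=s$ and $W_n\le1$. For $n\ge1$, $W_n$ is continuous and strictly increasing in $s$. For each $s$, the sequence $W_n(s)$ is nondecreasing and concave in $n\ge0$. For $s>0$, $U_n(s)$ is strictly decreasing in $n$.

**Disclosure.** The platform may suggest actions and describe congestion, but it cannot compel a firm.

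**Definition 2.1.** A *disclosure equilibrium* is a random strategy profile together with a random message for each firm, such that almost surely each $f_i$ maximizes firm $i$'s expected utility conditional on $f_i$ and its message.

This property is preserved when the messages are dropped, so the random profile is a correlated equilibrium. Conversely, private suggestions implement any correlated equilibrium. Let $\mathrm{SW}_{\rm design}$ be the supremum of welfare over disclosure equilibria.

**Full disclosure.** If every message contains the function $M$, the realized profile is almost surely a pure Nash equilibrium. For $t\in[0,1]$, let
$$k_t(s)=\#\{n\in\{1,\dots,N\}:U_n(s)\ge t\}.$$
The integral $\int k_t$ decreases continuously and strictly from $N$ to $0$. Let $y\in(0,1)$ solve $\int k_y=T$, and write $k=k_y$. Baek et al. (2025, Proposition 3.1 and its proof) construct a pure Nash equilibrium with $M=k$ almost everywhere, which they call an equal-utility equilibrium. Its welfare is our benchmark:
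$$\mathrm{SW}_{\rm eq}=\int W_k\ \ge\ yT.$$
Other pure equilibria may exist, but they cannot do much better.

**Proposition 2.1.** Every pure Nash equilibrium has welfare at most $\mathrm{SW}_{\rm eq}+c$. Under the correlated scheme, every pure Nash equilibrium has welfare at least $\mathrm{SW}_{\rm eq}$.

All proofs are in Appendix A.

## 3 Reporting Congestion by Score Band

We begin with an example, using two scores for simplicity. There are three firms with $c=1/3$, and interviews are correlated. Half of the applicants have score $1$ and half have score $0.49$. Sharing a top applicant is worth $1/2>0.49$, so the benchmark interviews every top applicant twice and nobody else. Its welfare is $0.5$.

Now let the platform draw shortlists at random, placing $7/8$ of the top applicants on one list and $1/8$ on two lists. The remaining capacity of $7/16$ goes to distinct low-scoring applicants. The platform announces that top applicants have $9/8$ interviews on average.

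Consider a firm that looks at a top applicant outside its list. The odds that this applicant has one interview rather than two are $2\cdot\frac78:\frac18$, or $14:1$. Interviewing the applicant is therefore worth
$$\tfrac{14}{15}\cdot\tfrac12+\tfrac1{15}\cdot\tfrac13=\tfrac{22}{45}<0.49.$$
Every firm keeps its list, and welfare rises to $0.5+0.49\cdot\frac7{16}\approx0.714$.

### 3.1 Formal Construction

Fix a cutoff $t\in(0,1)$ and a score $s$, and let $j=k_t(s)$. If $2\le j\le N-1$, define
$$p_t(s)=\frac{(N-j+1)(U_j(s)-t)}{(N-j+1)(U_j(s)-t)+(N-j)(t-U_{j+1}(s))},\qquad m_t(s)=j-1+p_t(s).$$
Otherwise let $m_t(s)=j$. Note that $0\le p_t<1$. With exact counts, it takes $j$ interviews to push the value of one more below $t$. When firms do not know whether the count is $j-1$ or $j$, an average of $m_t(s)$ is enough to deter them.

**Proposition 3.1.** Suppose that $\int m_t<T\le\int k_t$. Then there is a finitely supported disclosure equilibrium in which the interviewed applicants are exactly those with $s\ge t$. Each firm is told only its own shortlist and the average congestion in each of finitely many score bands. Each firm values the applicants on its list at $t$ or more, and all others at $t$ or less.

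### 3.2 When Banded Reporting Helps

By analogy with the benchmark, we call a disclosure equilibrium *equal-utility* if there is a constant $t$ such that each firm, conditional on its own strategy, values the applicants it interviews at $t$ or more and all others at $t$ or less. Under correlated interviews, banded reporting is optimal in this class.

**Theorem 3.1.** Under the correlated scheme, there is a unique $t^*\in(0,y]$ with $\int m_{t^*}=T$. The supremum of welfare over equal-utility disclosure equilibria is $\int_{t^*}^1s\varphi(s)\,ds$, and banded reporting approaches it.

**Corollary 3.1.** Consider the correlated scheme with $N\ge3$.

1. If $T\le|[\frac12,1]|$, then the benchmark is socially optimal.
2. If $T>|[\frac12,1]|$, then banded reporting yields strictly more than $\mathrm{SW}_{\rm eq}$. With $\mathcal D$ and $T$ fixed and $N$ large enough, it yields strictly more than every pure Nash equilibrium.

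## 4 The Value of Withholding Information

General policies have more freedom than banded reporting. They can give different firms different cutoffs. They can also overload many applicants in rare states, and use the threat of those states to keep firms away from the same applicants in other states. Our main result bounds the effect of all such policies.

**Theorem 4.1.** Under Assumption 2.1, for every $N$, $c$ and $\mathcal D$,
$$\mathrm{SW}_{\rm design}\ \le\ \mathrm{SW}_{\rm eq}+\tfrac12\,yT\ \le\ \tfrac32\,\mathrm{SW}_{\rm eq}.$$

The next result shows that, in the worst case, banded reporting achieves all of this gain.

**Theorem 4.2.** Fix any scheme satisfying Assumption 2.1, any $N\ge3$ and any $\varepsilon>0$. There are $c$ and $\mathcal D$ for which banded reporting has welfare at least $\frac34-\varepsilon$, while $\mathrm{SW}_{\rm eq}\le\frac12+\varepsilon$ and every pure Nash equilibrium has welfare at most $\frac12+\frac1N+\varepsilon$.

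Hence $\sup_{c,\mathcal D}\mathrm{SW}_{\rm design}/\mathrm{SW}_{\rm eq}=3/2$ for each $N\ge3$. If $N$ may also vary, the constant remains $3/2$ when full disclosure is credited with its best equilibrium.

The proof of Theorem 4.1 tracks the interviews that a firm believes are worth at most $y$. A firm that conducts such interviews must believe that everyone it skips is also worth at most $y$. We weight this constraint by the share of the firm's capacity that is spent in this way. In states where the average share is at least one half, the weighted constraints limit how far congestion on the top applicants can fall. In the other states, we combine them with the fact that less than half of the capacity has been redirected.

## 5 The Value of Providing Information

### 5.1 No Disclosure

Identical firms that receive no messages have no way to divide the market among themselves. As is standard, we model their behavior by a symmetric mixed equilibrium. Baek et al. (2025, Appendix B) rule out equilibria that mix over finitely many strategies. Mixing over a continuum of strategies is possible.

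**Proposition 5.1.** A symmetric mixed Nash equilibrium exists, and all such equilibria have the same welfare, which we denote by $\mathrm{SW}_{\rm none}$.

For $x>1$, let $\lambda(x)$ be the positive solution of $\lambda=x(1-e^{-\lambda})$. Let $\lambda(x)=0$ for $x\le1$. Define
$$\kappa(a)=a\left(1+\frac{1-\lambda(a)}{\lambda(2a)-\lambda(a)}\right),\qquad\kappa=\max_{1\le a\le e/(e-1)}\kappa(a).$$
Numerically, $\kappa\approx1.634$ and $\kappa(1)\approx1.6275$, whereas $e/(e-1)\approx1.582$.

**Theorem 5.1.** Under Assumption 2.1, $\mathrm{SW}_{\rm eq}\le\kappa\,\mathrm{SW}_{\rm none}$. The supremum of $\mathrm{SW}_{\rm eq}/\mathrm{SW}_{\rm none}$ over $N$, $c$ and $\mathcal D$ equals $\kappa$ under the correlated scheme, and is at least $\kappa(1)$ under every scheme.

The worst case has two groups of applicants, with scores near $1/2$ and $1$. Under full disclosure almost all of them are interviewed exactly once. Without disclosure, firms collide at random and also shift toward the top group. The second effect pushes the loss beyond $e/(e-1)$.

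### 5.2 Arbitrary Disclosure

A platform may also design its messages badly, or firms may settle on a poor equilibrium. The resulting loss is limited.

**Theorem 5.2.** Under Assumption 2.1, every disclosure equilibrium has welfare at least $\frac{10}{17}\mathrm{SW}_{\rm eq}$.

The proof uses only that no firm gains by switching to a fixed strategy. The bound therefore also holds for coarse correlated equilibria, and for the long-run average welfare of firms with vanishing regret.

## 6 Conclusion and Discussion

Relative to no disclosure, full disclosure of congestion increases hiring by at most a factor of about $1.634$. Relative to full disclosure, a designed policy increases it by at most a factor of $3/2$. Both bounds are tight, and the second is approached by a policy that reports true averages over score bands. We close with three limitations.

**Reaching the equilibrium.** Our results concern equilibrium outcomes. Banded reporting requires the platform to commit to its lottery and the firms to understand it. We do not study whether firms would reach the same outcome from band averages alone, without shortlists.

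**Optimal policies for a given market.** Theorem 4.1 covers all policies, but it is a worst-case statement, and the gain in a given market may be much smaller. Theorem 3.1 solves each market, but only within the equal-utility class and under correlated interviews.

**The worst policy.** We do not claim that $10/17$ is tight. By Theorem 5.1, the best constant in Theorem 5.2 lies between $10/17\approx0.588$ and $1/\kappa\approx0.612$.

## A Proof of Main Results

We ignore null sets of scores and events of probability zero. For a random profile, let
$$V_i(s)=\mathbb E\big[U_{1+M(s)-f_i(s)}(s)\,\big|\,f_i\big]$$
be firm $i$'s conditional value of interviewing score $s$.

**Lemma A.1.** A random profile is a correlated equilibrium if and only if, for each $i$, we have $\int f_i=c$ and there is a cutoff $t_i$, depending only on $f_i$, with $V_i\ge t_i$ where $f_i=1$ and $V_i\le t_i$ where $f_i=0$.

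**Proof.** Given $f_i$, a strategy $f'$ earns $\int f'V_i$. The stated conditions make $f_i$ a maximizer. Conversely, finite unions of intervals approximate every measurable set, so a best response is optimal among all measurable sets of mass at most $c$. It uses the full capacity because $V_i(s)>0$ for $s>0$. Let $t_i$ be the essential infimum of $V_i$ on $\{f_i=1\}$. If $V_i>t_i$ on a part of $\{f_i=0\}$ of positive mass, exchanging two small sets of equal mass would be profitable. ∎

### A.1 Proof of Proposition 2.1

Take a pure equilibrium, and let firm $i$ have the smallest cutoff $t$. Every interviewed applicant has $U_M\ge t$, so $M\le k_t$. Hence $T\le\int k_t$, which gives $t\le y$.

Where $M<k$ we have $U_{M+1}\ge U_k>y\ge t$, outside finitely many scores. Firm $i$ therefore interviews all such applicants, and $|\{M<k\}|\le c$. On this set,
$$(W_M-yM)-(W_k-yk)\le1.$$
Where $M>k$, we have $W_M-yM<0\le W_k-yk$. Integrating and using $\int M=\int k$ proves the upper bound.

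The same argument shows that every applicant with $k\ge1$ is interviewed. Under the correlated scheme, this gives the lower bound. ∎

### A.2 Proof of Proposition 3.1

We first choose the bands. The function $k_t$ is a step function, and $m_t$ is monotone on each of its steps. Since $\int m_t<T$, there is a step function $m'$ with rational values such that $m_t\le m'\le k_t$ and $\int m'<T$. Let $m$ equal $m'$ on $[0,x)$ and $k_t$ on $[x,1]$, where $x$ is chosen by continuity so that $\int m=T$. The bands are the intervals on which both $m$ and $k_t$ are constant.

Consider a band with $k_t=j$ and $m=j-1+p$, where $p\in[0,1]$ is rational. Form a finite list of subsets of firms in which a fraction $p$ of the entries have size $j$, the others have size $j-1$, and all subsets of the same size appear equally often. Cut the band into intervals of equal mass, one for each entry. Assign the entries to the intervals by a uniformly random bijection, independently across bands. Each interval goes on the shortlists of the firms in its entry.

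Each firm belongs to a fraction $m/N$ of the entries, so its shortlist always has mass $\int m/N=c$. The average congestion in the band is always $m$, so announcing it does not change beliefs. An applicant is shortlisted exactly when $j\ge1$, that is, when $s\ge t$.

It remains to check the cutoff condition. An applicant on firm $i$'s list is worth at least $U_j(s)\ge t$. For an applicant outside its list, the assigned entry is, conditional on $f_i$, uniform among the entries that omit $i$. If $p=1$, this applicant is worth $U_{j+1}(s)<t$. Otherwise $2\le j\le N-1$, and the entry has size $j-1$ or $j$ with odds $(1-p)(N-j+1):p(N-j)$. The applicant is then worth at most $t$ if and only if
$$(1-p)(N-j+1)(U_j(s)-t)\le p(N-j)(t-U_{j+1}(s)).$$
This is the condition $p\ge p_t(s)$, which holds because $m\ge m_t$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.1

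**Proof of Theorem 3.1.** For each $s$, the value $m_t(s)$ is nonincreasing in $t$. It is continuous in $t$ except possibly at the points $U_n(s)$, and it drops from $1$ to $0$ as $t$ passes $s$. Hence $\int m_t$ is continuous and strictly decreasing. It tends to $N>T$ as $t\to0$, and $\int m_y\le\int k=T$. This gives a unique $t^*\in(0,y]$.

If $t^*=y$, the benchmark attains the claimed value. Otherwise Proposition 3.1 applies to every $t\in(t^*,y]$ and gives welfare $\int_t^1s\varphi(s)\,ds$.

For the upper bound, take an equal-utility disclosure equilibrium with cutoff $t$. No score below $t$ is interviewed, so the bound holds if $t\ge t^*$. Suppose that $t<t^*$, and fix $s\ge t^*$. Summing the cutoff condition over the firms that skip $s$ gives $\mathbb E\,h(M)\le0$, where
$$h(n)=(N-n)\Big(\frac s{n+1}-t^*\Big)=\frac{s(N+1)}{n+1}-s-t^*(N-n).$$
This function is convex, and $h(1)\le h(0)$. Let $M'=\max(M,1)$, and let $\tilde h$ interpolate $h$ linearly between integers. Jensen's inequality gives $\tilde h(\mathbb EM')\le0$.

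If $k_{t^*}(s)\ge2$, then $\tilde h>0$ on $[0,m_{t^*}(s))$ by the definition of $m_{t^*}$, outside finitely many scores. Hence $\mathbb EM'\ge m_{t^*}(s)$. The same inequality is immediate if $k_{t^*}(s)=1$. Since $\mathbf 1\{M\ge1\}=M-(M'-1)$,
$$\int\Pr(M\ge1)\ \le\ T-\int_{[t^*,1]}(m_{t^*}-1)\ =\ |[t^*,1]|.$$
Subject to this constraint, the welfare $\int s\Pr(M\ge1)$ is largest when the interviewed scores are $[t^*,1]$. ∎

**Proof of Corollary 3.1.** Since $\int k_{1/2}=|[\frac12,1]|$, the first case means that $y\ge\frac12$. The benchmark then interviews the top mass $T$ of applicants once each, which is optimal.

In the second case $y<\frac12$, so the set $\{2\le k\le N-1\}$ has positive mass. On this set $m_y<k$. Hence $t^*<y$, and the improvement is strict.

Now fix $\mathcal D$ and $T$. For all large $N$, the cutoff $y$ solves $\int\lfloor s/y\rfloor=T$, and $k_t=\lfloor s/t\rfloor\le N-1$ for all $t\ge y/2$. In this range, $p_t$ is nonincreasing in $N$. A cutoff $t\in(y/2,y)$ with $\int m_t<T$ for one such $N$ therefore works for all larger $N$. It gives the fixed gain $\int_t^ys\varphi(s)\,ds>0$. By Proposition 2.1, pure equilibria gain at most $T/N$, which is eventually smaller. ∎

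### A.4 Proof of Theorem 4.1

We first express the welfare gain as an integral over scores. We then introduce two correction terms, one from the capacity constraint and one from the firms' incentives. The theorem follows from a bound at each score.

Fix a disclosure equilibrium. At each score $s$, which we suppress from the notation, define
$$\sigma(n)=W_n/y-n\quad(0\le n\le N),\qquad b=\sigma(k).$$
The sequence $\sigma$ is concave, its increments are at least $-1$, and $\sigma(0)=0$. It is nonnegative for $n\le k$ and negative for $n>k$. Also, $\sigma(n)/n=U_n/y-1$.

Let $\delta=\sigma(k)-\sigma(k+1)$ if $k<N$, and let $\delta=1$ if $k=N$. Then $0<\delta\le1$, and $b<\delta$ when $k<N$. The properties above give
$$\sigma(n)\le b+\delta(k-n)\ \text{ for all }n,\qquad\sigma(n+1)\ge\sigma(n)-\delta\ \text{ for }n<k.\tag{1}$$
Since $\int M=\int k=T$, we have $\mathrm{SW}-\mathrm{SW}_{\rm eq}=y\int(\mathbb E\sigma(M)-b)$. It suffices to prove
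$$\int(\mathbb E\sigma(M)-b)\le T/2.\tag{2}$$

**Low-value interviews.** Let $X=\{s:k=1,\ b<1/4\}$, and define
$$L_i=\{s:f_i(s)=1,\text{ and }V_i(s)\le y\text{ or }s\in X\},\qquad g_i=\frac{|L_i|}c,\qquad u=\frac1N\sum_ig_i.$$
Thus $L_i$ consists of those scores interviewed by firm $i$ that either have value at most $y$ or lie in $X$. Both $L_i$ and $g_i\in[0,1]$ depend only on $f_i$.

Let $H(s)\le M(s)$ be the number of firms with $f_i(s)=1$ and $s\notin L_i$. Let $z(s)=\sum_ig_i(1-f_i(s))$. In every realization,
$$\int H=(1-u)T,\qquad\max(0,Nu-M)\le z\le Nu.\tag{3}$$

**Correction terms.** Let $\beta=\max(2\delta-1,0)$ if $k\ge3$, and let $\beta=0$ otherwise. Define
$$R=\tfrac12\,\mathbf 1\{u<\tfrac12\}\big((1-u)k-H\big),\qquad\Delta=\frac{2\beta k}N\,z\,\frac{\sigma(M+1)}{M+1},$$
with $\Delta=0$ when $M=N$. By (3), $\int R=0$ in every realization.

**Lemma A.2.** $\mathbb E\int\Delta\le2\int_Xb$.

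**Proof.** By Lemma A.1,
$$\mathbb E\Big[g_i(1-f_i)\frac{\sigma(M+1)}{M+1}\,\Big|\,f_i\Big]=g_i(1-f_i)(V_i/y-1)\le g_i(t_i/y-1)^+.$$
Since $\int2\beta k/N\le2c$, it follows that
$$\mathbb E\int\Delta\le2\sum_i\mathbb E\big[|L_i|\,(t_i/y-1)^+\big].$$
On $L_i$ we have $V_i\ge t_i$, and on $L_i\setminus X$ we have $V_i\le y$. Therefore
$$|L_i|\,(t_i/y-1)^+\le\int_Xf_i\,(V_i/y-1)^+.$$
For $s\in X$, the conditional Jensen inequality gives $\sum_i\mathbb E[f_i(V_i/y-1)^+]\le\mathbb E[\sigma(M)^+]$. This is at most $b$ because $k=1$. ∎

**Lemma A.3.** At every score,
$$\mathbb E\sigma(M)+2b\,\mathbf 1_X\le b+k/2+\mathbb ER+\mathbb E\Delta.$$

**Proof.** We consider three cases.

**Case 1: $k=0$ or $s\in X$.** If $k=0$, then $V_i\le U_1<y$. In both situations $H=0$, so $R\ge0$. Also $\Delta=0$ and $\sigma(M)\le b$. On $X$ we have $2b<1/2=k/2$. The claim follows.

**Case 2: $k\ge1$, $s\notin X$ and $\beta=0$.** Here $\Delta=0$. Let $A=\max(1,1/(2\delta))$. We claim that for all $n\ge1$,
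$$A\sigma(n)\le b+k/2,\qquad A\sigma(n)+n/2\le b+3k/4.\tag{4}$$

If $\delta\le1/2$, then $k<N$ and $b<\delta$, so (1) gives $A\sigma(n)\le(k+1-n)/2$. This implies the first inequality. It implies the second because either $k\ge2$ or $b\ge1/4$.

If $\delta>1/2$, then $k\le2$ and $A=1$. For $n\ge k$, both inequalities follow from $\sigma(n)\le b-(n-k)/2$. The only other possibility is $n=1$ and $k=2$, where both follow from $\sigma(1)\le b+1$. This proves (4).

Next, write $\mathbb E\sigma(M)=\sum_i\mathbb E[f_i(V_i/y-1)]$. The summand is nonpositive when $s\in L_i$ and nonnegative otherwise. We discard the first kind of term and multiply the second by $A\ge1$. Since the event $s\in L_i$ depends only on $f_i$, this gives
$$\mathbb E\sigma(M)\le\mathbb E[\rho A\sigma(M)],$$
where $\rho=H/M\in[0,1]$, with $\rho=0$ if $M=0$. If $u\ge1/2$, then $R=0$ and (4) gives $\rho A\sigma(M)\le b+k/2$. If $u<1/2$, then (4) gives
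$$\rho A\sigma(M)\le b+3k/4-H/2\le b+k/2+R.$$
Taking expectations proves the claim.

**Case 3: $\beta>0$.** Here $k\ge3$ and $\delta=(1+\beta)/2$. We prove the inequality in each realization. Write $n=M$. Since $H\le n$, it suffices to show that $P\le\Delta$, where
$$P=\begin{cases}\sigma(n)-b-k/2&\text{if }u\ge1/2,\\ \sigma(n)-b-k+(uk+n)/2&\text{if }u<1/2.\end{cases}$$

*Suppose first that $n<k$.* Then $\Delta\ge0$, so we may assume that $P>0$. This forces $n\ge1$.

If $u\ge1/2$, let $d=k-2n$. By (1) and $\delta\ge\beta$,
$$P\le\beta k/2-\delta n\le\beta d/2.$$
Thus the integer $d$ is at least $1$, and $P=\beta dr$ for some $r\in(0,1/2]$. By (3) and $k\le N$, we have $2kz/N\ge d$. By (1) and $b\ge0$,
$$\sigma(n+1)\ge P+\frac k2-\delta=n+\frac{d-1}2+\beta\Big(dr-\frac12\Big)\ge n+r-\frac12\ge r(n+1).$$
Hence $\Delta\ge\beta dr=P$.

If $u<1/2$, then (1) and $\beta-1+u\le\beta u$ give
$$P\le\frac{(\beta-1+u)k-\beta n}2\le\frac{\beta(uk-n)}2.$$
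Thus $n<uk<k/2$, so $k\ge2n+1$. By (3), $2\beta kz/N\ge2\beta(uk-n)\ge4P$. Moreover, $P>0$ implies $\sigma(n)>3k/4-n/2\ge n+3/4$. Therefore $\sigma(n+1)\ge n-1/4\ge(n+1)/4$, and again $\Delta\ge P$.

*Suppose now that $n\ge k$.* Let $j=n-k$ and $h=b-\sigma(n)$. Then $\delta j\le h\le j$, so either $h=0$ or $h>1/2$. We use the inequality
$$\frac{2k(h+1)}{k+h+1}\le h+\frac k2,\tag{5}$$
which is equivalent to $2h^2-(k-2)h+k(k-3)\ge0$. For $k=3$ this reads $h(2h-1)\ge0$, which holds. For $k\ge4$, the discriminant $(k-2)^2-8k(k-3)$ is negative.

If $n<N$, then $\sigma(n+1)\ge-(h+1)$ and $n+1\ge k+h+1$. Together with $z\le Nu$ and (5), this gives
$$\Delta\ge-\beta u(h+k/2).$$
The same bound holds trivially if $n=N$. If $u\ge1/2$, then $P=-(h+k/2)\le\Delta$. If $u<1/2$, then
$$P\le-h+j/2-k/4,\qquad\Delta\ge-\beta h/2-k/4.$$
It remains to check that $(2-\beta)h\ge j$. This follows from $h\ge\delta j$ and $(2-\beta)\delta=1+\beta(1-\beta)/2\ge1$. ∎

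**Proof of Theorem 4.1.** Integrate Lemma A.3 over scores. Using $\int k=T$, $\int R=0$ and Lemma A.2, we obtain (2). The second inequality of the theorem follows from $yT\le\mathrm{SW}_{\rm eq}$. ∎

### A.5 Proof of Theorem 4.2

Assumption 2.1 gives $U_n(1)=1/n$. Let $\eta\in(0,1/100)$ be small enough that $t=\frac12-\eta$ exceeds $U_2(\frac12)$. Choose $\eta'\in(0,\eta)$ with $U_2(1-\eta')>\frac12-\frac\eta2$. Define
$$I=[\tfrac12-\eta,\tfrac12-\tfrac\eta2],\qquad J=[1-\eta',1].$$
Let $\mathcal D$ spread mass $\eta/N$ uniformly over $[0,1]$, and half of the remaining mass uniformly over each of $I$ and $J$. Set $T=1+14\eta$ and $c=T/N$.

On $I$ we have $k_t=m_t=1$. On $J$ we have $t<U_2\le\frac12$ and $U_3\le\frac13$. Hence $k_t=2$ on $J$, and
$$p_t\le\frac{(N-1)\eta}{(N-2)(\frac16-\eta)}\le24\eta.$$
It follows that
$$\int m_t\le1+13\eta<T\le\tfrac32(1-\eta)\le\int k_t.$$
By Proposition 3.1, banded reporting interviews all of $I\cup J$. Its welfare is at least $\frac34-O(\eta)$.

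Now consider the benchmark. If $y>\frac12-\frac\eta2$, nobody in $I$ is interviewed. Otherwise everyone in $J$ is interviewed at least twice, which leaves capacity at most $15\eta$ for other applicants. In both cases $\mathrm{SW}_{\rm eq}\le\frac12+16\eta$. Proposition 2.1 bounds the other pure equilibria. Taking $\eta$ small proves the theorem. ∎

### A.6 Proof of Proposition 5.1

Let $G_s(q)=\mathbb E\,U_{1+B}(s)$, where $B\sim\mathrm{Binom}(N-1,q)$. This function is continuous, strictly increasing in $s$, and strictly decreasing in $q$ for $s>0$. It satisfies $G_s(0)=s$ and $G_s(1)=U_N(s)$.

For $v\in(0,1)$, let $q_v(s)=0$ if $s\le v$, let $q_v(s)=1$ if $U_N(s)\ge v$, and otherwise let $q_v(s)$ solve $G_s(q)=v$. The integral $\int q_v$ decreases continuously and strictly from $1$ to $0$. Hence exactly one $v$ has $\int q_v=c$.

Suppose that the firms independently use a mixed strategy that interviews $s$ with probability $q(s)$. Then $V_i(s)=G_s(q(s))$ is deterministic, so the cutoff in Lemma A.1 can be taken to be a constant. The strategy is therefore an equilibrium exactly when it always has mass $c$ and $q=q_v$. Since $q$ determines welfare, all symmetric equilibria have the same welfare.

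It remains to construct such a strategy. Since $q_v$ is nondecreasing in $s$, the set $\{q_v>Z\}$, with $Z$ uniform on $[0,1]$, is an upper interval. It contains $s$ with probability $q_v(s)$, and its mass has mean $c$. Every distribution on the real line with mean $c$ is a mixture of distributions with mean $c$ supported on at most two points (Kallenberg, 2002, Lemma 14.4). It is thus enough to reproduce the interview probabilities of an upper interval whose mass has mean $c$ and takes two values $x_1<c<x_2$.

To do so, interview the top mass $x_1$. View the next mass $x_2-x_1$ as a circle, and also interview a uniformly rotated arc of mass $c-x_1$. This set has mass $c$ and consists of at most three intervals. It includes each applicant on the circle with probability $(c-x_1)/(x_2-x_1)$, as required. ∎

### A.7 Proof of Theorem 5.1

Let $v$ and $q=q_v$ be as in Section A.6, and let $a=y/v$. At each score, $M\sim\mathrm{Binom}(N,q)$. Define
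$$\ell=Nq,\qquad\omega=\mathbb EW_M/v=\ell\,G_s(q)/v,\qquad x=U_k/v,$$
with $x=0$ if $k=0$. Then $\omega\ge\ell$, with equality when $q<1$. Moreover,
$$\int\ell=\int k,\qquad\mathrm{SW}_{\rm none}=v\int\omega,\qquad\mathrm{SW}_{\rm eq}=v\int kx.$$

**Lemma A.4.** At every score, $\omega\ge k\lambda(x)$.

**Proof.** Assume that $k\ge1$. If $q=0$, then $x\le1$ and $\lambda(x)=0$. If $q=1$, then $\omega\ge kx\ge k\lambda(x)$.

Suppose that $0<q<1$. Assumption 2.1 gives $W_n\ge U_k\min(n,k)$. Place each interviewing firm in one of $k$ bins, uniformly and independently. At most $\min(M,k)$ bins are occupied, so
$$\mathbb E\min(M,k)\ge k\big(1-(1-q/k)^N\big)\ge k(1-e^{-\ell/k}).$$
Hence $\ell/k=\omega/k\ge x(1-e^{-\ell/k})$. Since $\ell>0$, this implies $\ell/k\ge\lambda(x)$. ∎

**Lemma A.5.** There are $\mu,\nu\ge0$ with $1\le\mu+\nu\le\kappa$ such that $x\le\mu+\nu\lambda(x)$ for all $x\in[a,\max(2a,1)]$.

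**Proof.** On $[1,\infty)$, the function $\lambda$ is the inverse of the increasing convex function $r\mapsto r/(1-e^{-r})$, so it is concave. The ratio $\lambda(x)/x=1-e^{-\lambda(x)}$ is increasing, and $\lambda(e/(e-1))=1$.

If $1\le a\le e/(e-1)$, take $\nu=a/(\lambda(2a)-\lambda(a))$ and $\mu=a-\nu\lambda(a)$. The desired inequality is an equality at $a$ and $2a$, and holds between them by concavity. We have $\mu\ge0$ because $\lambda(2a)\ge2\lambda(a)$. Finally, $\mu+\nu=\kappa(a)\ge1$.

If $a<1$, use the constants for $a=1$. These have $\mu=1$, so they work on all of $[0,2]$. If $a>e/(e-1)$, take $\mu=0$ and $\nu=e/(e-1)=\kappa(e/(e-1))$. ∎

**Upper bound.** We claim that at every score,
$$kx\le\mu k+\nu\omega+\mu(\omega-\ell).\tag{6}$$
This is clear if $k=0$, so assume that $k\ge1$. Then $x\ge a$. If $x\le\max(2a,1)$, then (6) follows from the two lemmas and $\omega\ge\ell$.

Otherwise $k=N$, because $k<N$ would give $W_k\le W_{k+1}<(k+1)y\le2ky$ and hence $x<2a$. Since $x>1$, we have $q=1$, $\ell=k$ and $\omega=kx$. Then (6) follows from $\mu+\nu\ge1$.

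Integrating (6) gives $\mathrm{SW}_{\rm eq}\le(\mu+\nu)\mathrm{SW}_{\rm none}\le\kappa\,\mathrm{SW}_{\rm none}$.

**Tightness.** Fix any $a\in[1,e/(e-1))$, and let
$$\pi=\frac{1-\lambda(a)}{\lambda(2a)-\lambda(a)}\in(0,1).$$
Choose distributions $\mathcal D_N$ with positive densities that converge weakly to the law with mass $1-\pi$ at $\frac12$ and mass $\pi$ at $1$, and that satisfy $\mathcal D_N([\frac12,1])\to1$. Set $T=\mathcal D_N([\frac12,1])$. Then $y=\frac12$ and $\mathrm{SW}_{\rm eq}\to(1+\pi)/2$. Let $v_N$ be the no-disclosure cutoff. An interview is worth $v_N$ where $q<1$ and at most $1/N$ where $q=1$, so $\mathrm{SW}_{\rm none}\le T\max(v_N,1/N)$.

Under the correlated scheme, $G_s(q)=s(1-(1-q)^N)/(Nq)$. For fixed $v$, we therefore have $Nq_v(s)\to\lambda(s/v)$. The convergence is uniform in $s$, since the functions are monotone and the limit is continuous. Hence
$$N\int q_v\ \to\ (1-\pi)\lambda\big(1/(2v)\big)+\pi\lambda(1/v).$$
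The limit is strictly decreasing in $v\in(0,1)$ and equals $1$ at $v=1/(2a)$. Thus $v_N\to1/(2a)$, and the limit inferior of the welfare ratio is at least $a(1+\pi)=\kappa(a)$. Taking the supremum over $a$ gives $\kappa$.

For a general scheme, take $a=1$, so that $\pi=1/\lambda(2)$. Fix $v\in(\frac12,1)$. Then $q_v(s)=0$ for $s\le v$, and $q_v(s)\le q_v(1)$ elsewhere. All schemes agree at $s=1$, so
$$\limsup_N\ N\int q_v\le\pi\lambda(1/v)<1.$$
Hence $\limsup v_N\le\frac12$, and the limit inferior of the ratio is at least $1+\pi=\kappa(1)$. ∎

### A.8 Proof of Theorem 5.2

We use a smoothness argument (Roughgarden, 2009), with the benchmark in place of the social optimum. A firm can ignore its message and play the strategy of a uniformly random firm in the benchmark equilibrium. It then interviews $s$ with probability $k(s)/N$. Summing the resulting incentive constraints over firms gives
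$$\mathrm{SW}\ge\mathbb E\int k\,U_{\min(M+1,N)}.\tag{7}$$
We claim that at every score, and for all $0\le n\le N$,
$$5W_n+12k\,U_{\min(n+1,N)}+2y(n-k)\ge10W_k.\tag{8}$$
This is immediate if $k=0$ or $n=k=N$. If $n<k$, the left side is at least $12W_k-2yk\ge10W_k$.

In the remaining case, $1\le k<N$ and $n\ge k$. Let $r=n+1$. Since $W_n\ge W_k$ and $U_{\min(r,N)}\ge W_k/r$, it suffices to show that
$$2y(r-k-1)\ge W_k(5-12k/r).$$
The left side is nonnegative and $0\le W_k<(k+1)y$, so this follows from
$$2r^2-7(k+1)r+12k(k+1)\ge0.$$
For $k=1$, the expression equals $2(r-3)(r-4)$, which is nonnegative at integers. For $k\ge2$, its discriminant $(k+1)(49-47k)$ is negative. This proves (8).

Set $n=M$ in (8), integrate, and take expectations. Using (7) and $\int M\le\int k$, we obtain $17\,\mathrm{SW}\ge10\,\mathrm{SW}_{\rm eq}$. ∎
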